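# A power law on one known band removes aliasing for a Gaussian process sampled at random times with a dead time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process with stationary increments is observed on $[0,T]$, at a fixed rate, at random times separated by a dead time. The times are stationary, exponentially mixing and independent of the process. Their lags have a regular density, positive outside a finite union of intervals $B$. A general spectral density is then not identifiable. We assume that it is a power law, with unknown parameters, on one known band $[\omega_0,\omega_1]$, and that it satisfies an integrability bound. Put $n_T=\log T/(2\log\log T)$. The minimax risk for the exponent is $T^{-1/2}\big(\frac{\omega_1+\omega_0}{\omega_1-\omega_0}\big)^{(1/2+o(1))n_T}$. At a frequency outside the band where the density is $s$-Hölder, the minimax rate is $T^{-s/(2s+1)}$. For densities with a Lipschitz logarithm and at most polynomial decay, estimation with vanishing relative error has a sharp frequency threshold $\nu n_T$, where $\nu$ is $\pi$ times the minimum of the equilibrium density of $B$.

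## 1. Introduction

Consider a centred Gaussian process $X$ with stationary increments and spectral density $f$. The law of its increments is determined by the variogram (Yaglom, 1958)
$$v(t)=\mathbb E\big(X(x+t)-X(x)\big)^2=4\int_0^\infty(1-\cos t\xi)\,f(\xi)\,d\xi .\tag{1}$$
We record $X$ at random times in $[0,T]$. The sampling rate does not grow with $T$, and two observation times are never closer than some $a>0$. We ask what can be learned about $f$, and how fast.

The guiding example is the locally fractional Brownian motion used for heart rate data (Bardet, Billat and Kammoun, 2008). Its spectral density equals $\sigma^2|\xi|^{-2H-1}$ on a band $[\omega_0,\omega_1]$ and is unspecified elsewhere. Bardet, Bertrand and Billat (2008) estimate $f$ from random times, and read off $H$, with a theory in which the sampling step tends to zero. The interval between two heartbeats does not tend to zero. At a fixed rate there is a real obstruction: short lags are never observed, and no stationary scheme with a minimal spacing identifies a general spectrum (Srivastava and Sengupta, 2011).

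We show that the power law on one band overcomes this obstruction. The band must be known, but it can be arbitrarily narrow and lie anywhere in $(0,\infty)$. The reason is that two spectra with the same observable variogram differ by an entire function, and two distinct power laws never do.

Suppose that the times are stationary, exponentially mixing and independent of $X$, and that their lags have a regular density which is positive outside a *blind set* $B$, a finite union of intervals. Section 2 gives the exact assumptions. Put
$$n_T=\frac{\log T}{2\log\log T},\qquad \rho=\frac{\omega_1+\omega_0}{\omega_1-\omega_0},\qquad \nu=\pi\min e_B,$$
where $e_B$ is the density of the equilibrium measure of $B$. We prove three results.

* With only an integrability bound on $f$ outside the band, the minimax risk for $H$ is $T^{-1/2}\rho^{(1/2+o(1))n_T}$ (Theorem 4.1). The parametric rate is unattainable, and to this order the loss depends on the band alone.
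* If $f$ is also $s$-Hölder near a frequency $\xi_0$ outside the band, the minimax rate for $f(\xi_0)$ is $T^{-s/(2s+1)}$, as for a continuous record (Theorem 4.2).
* If, above $\omega_0$, $\log f$ is Lipschitz and $f$ decays at most polynomially, then $f$ can be estimated with vanishing relative error on $[\omega_1,(1-\eta)\nu n_T]$, and at no frequency above $(1+\eta)\nu n_T$ (Theorem 4.3). This threshold plays the part of a Nyquist frequency, and it depends on the blind set alone.

Section 3 constructs the spectral windows and studies them for a continuous path. Section 4 reviews earlier methods and proves the three theorems. Section 5 treats two sampling schemes and states the limits of the results.

## 2. Assumptions and notation

Fix a band $I=[\omega_0,\omega_1]$ with $0<\omega_0<\omega_1$, a compact rectangle $\Theta\subset(0,\infty)\times(-\frac12,\infty)$ with non-empty interior, and constants $\alpha\in(0,2)$ and $M$. For $\theta=(\sigma^2,H)$ write $f_\theta(\xi)=\sigma^2|\xi|^{-2H-1}$. Let $\mathcal F$ be the class of even Borel functions $f\ge0$ such that:

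**(F1)** $\int_0^\infty(\xi^2\wedge\xi^\alpha)f(\xi)\,d\xi\le M$.

**(F2)** $f=f_\theta$ on $I$ for some $\theta\in\Theta$.

Fix also $s>0$, a positive frequency $\xi_0\notin I$, and a compact interval $J\subset(0,\infty)$ with $\xi_0$ in its interior. The subclasses $\mathcal F_s$ and $\mathcal F_*$ of $\mathcal F$ are defined by (F3) and (F4) respectively.

**(F3)** The Hölder norm of order $s$ of $f$ on $J$ is at most $M$.

**(F4)** On $[\omega_0,\infty)$, $\log f$ is $M$-Lipschitz and $f(\xi)\ge M^{-1}(1+\xi)^{-M}$.

For the lower bounds we fix an even, positive function $f_0\in C^\infty(\mathbb R)$. It equals $f_{\theta_0}$ on $I$, with $\theta_0$ interior to $\Theta$, and equals $|\xi|^{-3}$ for large $|\xi|$. Throughout, $M$ is so large that $f_0$ satisfies (F1), (F3) and (F4) with $M/2$ in place of $M$.

The data are the times $t_i\in[0,T]$ and the increments of $X$ between them. We make three assumptions on the times.

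**(S1)** $(t_i)$ is a stationary point process independent of $X$, and $t_{i+1}-t_i\ge a>0$.

**(S2)** If $U$ and $U'$ are square integrable and depend on the points in $(-\infty,x]$ and $[x+d,\infty)$ respectively, then $|\mathrm{Corr}(U,U')|\le Ce^{-\gamma d}$, with $\gamma>0$.

**(S3)** There is a bounded even function $u$, of uniformly bounded variation on unit intervals, such that for all $F\ge0$
$$\mathbb E\sum_{i<l}F(t_i,t_l-t_i)=\int_{\mathbb R}\int_0^\infty F(x,t)\,u(t)\,dt\,dx .$$
There is a symmetric finite union $B$ of compact intervals, possibly including points, such that $u=0$ in the interior of $B$ and $u$ is bounded away from zero outside every neighbourhood of $B$.

Necessarily $[-a,a]\subset B$. Let $B_0$ be $B$ without its isolated points. The equilibrium density $e_B$ is continuous and positive inside $B_0$ and tends to infinity at its endpoints. Hence $0<\nu<\infty$.

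Constants $C,c,\gamma>0$ may change from line to line. They and all $o(\cdot)$ terms are uniform in $f$, and $T$ is assumed large. We put $\tau=\lfloor T/2\rfloor$. By Stirling's formula,
$$n\sim\kappa\,n_T\quad\Longrightarrow\quad n!=T^{\kappa/2+o(1)}\ \text{ and }\ C^n=T^{o(1)}.\tag2$$

**Remark 2.1.**

* (F1) allows rough paths and long memory. It gives $v(t)\le C(|t|^\alpha+t^2)$. By the inequalities of Dudley and Borell, $X$ has a continuous version, and its oscillation on an interval of fixed length has uniformly bounded moments of every order.
* Assumptions (S1)–(S3) cover renewal schemes such as those of Section 5, but the gaps need not be independent.
* The lower bounds hold for more schemes. Call a scheme *non-anticipating* if each time is a function of the earlier data and of an auxiliary variable independent of $X$. Say that it *avoids* $B$ if no difference of two distinct times lies in the interior of $B$. A scheme satisfying (S1)–(S3) has both properties.
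* Irregularity of the times is essential. On a grid of step $\delta$, moving spectral mass from $\xi$ to $\xi+2\pi k/\delta$ does not change the law of the data, so $H$ is not identifiable in $\mathcal F$.

## 3. Spectral windows for a continuous path

Let $D=I$, $I\cup J$ or $[\omega_0,\infty)$, according as the class is $\mathcal F$, $\mathcal F_s$ or $\mathcal F_*$. The densities of the class are uniformly bounded on $D$. A *window* is a real $C^5$ function $\Phi$ with compact support in $D$. Put
$$L(\Phi)=\int_0^\infty\Phi f\,d\xi,\qquad c_\Phi(t)=\int_0^\infty\Phi(\xi)\cos(t\xi)\,d\xi,\qquad \|\Phi\|=\sum_{j\le5}\int(1+\xi)|\Phi^{(j)}|\,d\xi .$$
Integration by parts, Fourier inversion and (1) give
$$|c_\Phi(t)|+|c_\Phi'(t)|\le C\|\Phi\|(1+|t|)^{-5},\qquad L(\Phi)=-\frac1{2\pi}\int_0^\infty c_\Phi(t)\,v(t)\,dt.\tag3$$
Let $S(x,t)=(X(x+t)-X(x))^2$ and $V(t)=\tau^{-1}\int_0^\tau S(x,t)\,dx$, so that $\mathbb EV=v$. With long memory, $V(t)$ need not converge at rate $T^{-1/2}$. Its integral against $c_\Phi$ does.

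**Proposition 3.1.** *For every window, $\mathrm{Var}\big(\int_0^\infty c_\Phi V\,dt\big)\le C\|\Phi\|^2/T$.*

**Proof.** Put $\tilde f(\lambda)=\lambda^2f(\lambda)/(1+\lambda^2)$, which is integrable. Put also
$$q_t(\lambda)=(e^{it\lambda}-1)\frac{\lambda+i}{\lambda},\qquad k(\lambda,\mu)=\int_0^\infty c_\Phi(t)\,q_t(\lambda)\overline{q_t(\mu)}\,dt,\qquad E(y)=\frac1\tau\int_0^\tau e^{ixy}dx .$$
By the Gaussian fourth moment formula, the variance equals
$$2\iint|E(\lambda-\mu)|^2\,|k(\lambda,\mu)|^2\,\tilde f(\lambda)\tilde f(\mu)\,d\lambda\,d\mu .$$
We have $|q_t|\le2+t$ and $|q_t'|\le(1+t)^2$. So (3) gives $|k(\lambda,\mu)-k(\lambda,\lambda)|\le C\|\Phi\|\,|\lambda-\mu|$. Since $|yE(y)|\le2/\tau$, this difference contributes at most $C\|\Phi\|^2/\tau^2$.

On the diagonal, $k(\lambda,\lambda)=-\pi(1+\lambda^{-2})\Phi(|\lambda|)$. Hence $|k(\lambda,\lambda)|^2\tilde f(\lambda)\le C\|\Phi\|^2$. Since $\int|E|^2=2\pi/\tau$, the diagonal contributes at most $C\|\Phi\|^2/\tau$. ∎

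### How should the window be chosen?

The variogram will not be observable on $B$, so $c_\Phi$ must be negligible there. We achieve this by making $\Phi$ orthogonal to many even polynomials.

Put $x_0=\omega_0^2$ and $x_1=\omega_1^2$. For $m\ge2$ define, on $[x_0,x_1]$,
$$\varphi(x)=\frac1{(m+7)!}\,\frac{d^m}{dx^m}\Big[\frac{(x-x_0)(x_1-x)}{x_1-x_0}\Big]^{m+7},$$
and put $\varphi=0$ elsewhere. For $\xi>0$ and $\beta>0$ set
$$\Phi_0(\xi)=2\xi\,\varphi(\xi^2),\qquad\Phi_1(\xi)=2\xi\,(x\varphi)'(\xi^2),\qquad j_m(\beta)=\int\varphi(x)\,x^{-\beta}dx .$$

**Lemma 3.1.** *Uniformly in $m$, we have $\|\Phi_k\|\le C$ and $|c_{\Phi_k}(t)|\le C(\omega_1t)^{2m}/(2m)!$ for $k=0,1$. Under (F2), with $\beta=H+\frac12$,*
$$L(\Phi_0)=\sigma^2j_m(\beta),\qquad L(\Phi_1)=\beta\,L(\Phi_0).$$
*Uniformly on $\Theta$, $j_m(\beta)=\rho^{-m+o(m)}$ and $|j_m'(\beta)|\le C j_m(\beta)\log m$.*

**Proof.** The function $\varphi$ is $C^6$ on $\mathbb R$. By Rodrigues' formula, $\pm\varphi^{(7)}$ is a Legendre polynomial of $[x_0,x_1]$, so it is bounded by $1$. This bounds the norms.

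Integration by parts shows that $\varphi$ and $(x\varphi)'$ are orthogonal to polynomials of degree less than $m$. Subtracting from $\cos(t\sqrt x)$ its first $m$ Taylor terms then bounds $c_{\Phi_k}$. The two identities follow from the substitution $x=\xi^2$ and one integration by parts.

Finally, $m$ integrations by parts give
$$j_m(\beta)=\frac{\beta(\beta+1)\cdots(\beta+m-1)}{(m+7)!}\int_{x_0}^{x_1}\Big[\frac{(x-x_0)(x_1-x)}{(x_1-x_0)\,x}\Big]^{m+7}x^{7-\beta}\,dx .$$
The prefactor lies between $m^{-C}$ and $m^C$ for large $m$. The bracket has maximum $1/\rho$, attained at $x=\omega_0\omega_1$. This gives the size of $j_m$, and logarithmic differentiation gives the last claim. ∎

A window supported in $I$ can also imitate a given polynomial on short lags.

**Lemma 3.2.** *Fix $\ell>0$. Let $P$ be an even real polynomial of degree at most $n$, where $n\ge1$, and let $p=\max_j|P^{(j)}(0)|$. There is a window $\Psi$ supported in $I$, not depending on $\ell$, such that*
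$$\|\Psi\|\le C^np,\qquad \sup_{|t|\le\ell}|c_\Psi(t)-P(t)|\le C^np/(2n)!\,.$$

**Proof.** Let $W=(x-x_0)^6(x_1-x)^6\mathbf 1_{[x_0,x_1]}$. There is a unique polynomial $Q$ of degree less than $n$ such that $\int WQ\,x^jdx=(-1)^jP^{(2j)}(0)$ for $0\le j<n$.

The coefficients of any polynomial of degree less than $n$ are bounded by $C^n$ times its norm in $L^2(W\,dx)$. The moment conditions therefore give $\int WQ^2\le C^np\,(\int WQ^2)^{1/2}$, and so the coefficients of $Q$ are at most $C^np$.

Take $\Psi(\xi)=2\xi\,(WQ)(\xi^2)$. The Taylor polynomial of $c_\Psi$ of order $2n-1$ at zero is $P$. The remainder is at most $(\omega_1\ell)^{2n}\int|\Psi|/(2n)!$. ∎

### How much information does a continuous path contain?

**Proposition 3.2.** *Let $f,f'$ be spectral densities satisfying (F1) with some constant. Suppose that $f\ge f_0/2$, that $|f'-f|\le f/2$, and that $f'=f$ outside a fixed compact set. The Kullback divergence between the two laws of $(X(t)-X(0))_{0\le t\le T}$ is at most $CT\int(f'-f)^2d\xi$.*

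**Proof.** It is enough to bound the divergence for finitely many times $t\in[0,T]$. Orthonormalise the corresponding functions $e^{it\xi}-1$ in $L^2(f\,d\xi)$, obtaining real linear combinations $\phi_1,\dots,\phi_d$. Put $r=f'/f-1$.

In this basis the covariance matrices are $\mathrm{Id}$ and $\mathrm{Id}+R$, where $R_{jk}=\int r\phi_j\bar\phi_kf$ and $R$ has operator norm at most $1/2$. The divergence is at most $C\sum R_{jk}^2$. By Bessel's inequality,
$$\sum_{j,k}R_{jk}^2\le\int r^2f\sum_j|\phi_j|^2d\xi .$$
Now $\sum_j|\phi_j(\xi)|^2$ is the supremum of $|\phi(\xi)|^2$ over unit vectors $\phi$ of the span. Write $\mathrm{sinc}\,z=\sin z/z$. The function $\phi(z)\,\mathrm{sinc}^2(z-\xi)$ is square integrable on $\mathbb R$ and has exponential type at most $T+2$. Hence, for $\xi$ in the fixed compact set,
$$|\phi(\xi)|^2\le\frac{T+2}\pi\int|\phi(\lambda)|^2\,\mathrm{sinc}^4(\lambda-\xi)\,d\lambda\le CT\int|\phi|^2f=CT .$$
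On that set $r^2f\le C(f'-f)^2$, which concludes the proof. ∎

## 4. Estimation from a path observed at discrete random times

### 4.1 Other existing methods

**Alias-free periodograms.** The theory of Shapiro and Silverman (1960) was turned into consistent estimators by Masry (1978) and Lii and Masry (1994). These estimators need $u>0$ almost everywhere, which a dead time excludes.

**Wavelet coefficients.** The estimators of Bardet, Bertrand and Billat (2008) and Bardet and Bertrand (2010) require a vanishing mesh. For $N$ observations, the best rates in Table 1 of the latter paper are $N^{-1/3}$ for a parameter and $N^{-4/15}$ for a $C^2$ density. Here $N\asymp T$, and the corresponding rates are $N^{-1/2+o(1)}$ and $N^{-2/5}$. In exchange we need (S1)–(S3) and (F2), whereas their density estimator needs no power law and allows regular grids.

**Minimal spacing.** The closest work is that of Srivastava and Sengupta. In 2011 they proved non-identifiability by adding covariances supported in the dead time, a device that we reuse in Lemma 4.1. In 2013 they constructed an estimator for spectra with a known bounded support. Here the spectrum is not known on any interval and need not be band-limited.

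**Extrapolation.** A band-limited function known up to an error $\varepsilon$ on an interval can be continued over a distance roughly logarithmic in $1/\varepsilon$; see Landau (1986) and Batenkov, Demanet and Mhaskar (2019), who use polynomial approximation. That principle underlies Theorem 4.3. To our knowledge, the rate of Theorem 4.1 and the threshold given by the equilibrium density are new.

### 4.2 Visible and invisible lags

Cut $[0,\tau)$ into cells of length $\Delta=1/\lceil\sqrt T\rceil$. On a cell $\Lambda$, let $\hat v$ be the average of $(X(t_l)-X(t_i))^2$ over the pairs with $t_i\in[0,\tau)$ and $t_l-t_i\in\Lambda$. Put $\hat v=0$ if there is no such pair. This is the classical binned variogram (Matheron, 1963). Define
$$\hat L(\Phi)=-\frac1{2\pi}\int_0^\tau c_\Phi(t)\,\hat v(t)\,dt .$$

**Proposition 4.1.** *Assume (S1)–(S3), and fix a bounded neighbourhood $B'$ of $B$. For every window,*
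$$\mathbb E|\hat L(\Phi)-L(\Phi)|\le C\sup_{B'}|c_\Phi|+C\,T^{-1/2}\|\Phi\| .$$

**Proof.** Let $r\ge0$ be an integer and let $F$ be a deterministic function supported in $[0,\tau)\times[r,r+1)$. Then
$$\mathrm{Var}\Big(\sum_{i<l}F(t_i,t_l-t_i)\Big)\le C(1+r)\iint F^2 .\tag4$$
To see this, group the terms by the unit interval $[j,j+1)$ that contains $t_i$. Each group has boundedly many terms and depends on the points in $[j,j+r+2)$. Cauchy–Schwarz and (S3) bound the second moment of each group. By (S2), its correlations with the other groups sum to at most $C(1+r)$.

By Proposition 3.1 and (3), it remains to bound $\int_0^\tau c_\Phi(\hat v-V)$, since the integral of $|c_\Phi|v$ beyond $\tau$ is at most $C\|\Phi\|\tau^{-2}$. The cells contained in $B'$ contribute at most $C\sup_{B'}|c_\Phi|$ in mean. On every other cell, $u\ge c$.

Consider these other cells $\Lambda\subset[r,r+1)$, and put $w_r=\sup_{[r,r+1]}(|c_\Phi|+|c_\Phi'|)$. Let $N_\Lambda$ be the number of pairs in $\Lambda$ and $n_\Lambda=\mathbb EN_\Lambda\asymp\sqrt T$. Define
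$$V_\Lambda=\frac{\int_\Lambda uV}{\int_\Lambda u},\qquad R_\Lambda=\sum_{\text{pairs in }\Lambda}\big(S(t_i,t_l-t_i)-V_\Lambda\big)=N_\Lambda(\hat v-V_\Lambda).$$
Both $S$ and $V_\Lambda$ have $L^2$ norm at most $C(1+r)^2$, and $\mathbb E(R_\Lambda\mid X)=0$. Write
$$\hat v-V=(V_\Lambda-V)+\frac{R_\Lambda}{n_\Lambda}+\epsilon_\Lambda,\qquad\epsilon_\Lambda=(\hat v-V_\Lambda)\Big(1-\frac{N_\Lambda}{n_\Lambda}\Big).$$

*First term.* With bars denoting averages over $\Lambda$, we have $\int_\Lambda c_\Phi(V_\Lambda-V)=\int_\Lambda V\,(u\,\bar c_\Phi/\bar u-c_\Phi)$. The last factor is at most $Cw_r(\mathrm{osc}_\Lambda u+\Delta)$ in modulus. Since $u$ has bounded variation, the sum over the cells has mean modulus at most $C(1+r)^2w_r\Delta$.

*Second term.* Apply (4), conditionally on $X$, with $F=(S-V_\Lambda)\,n_\Lambda^{-1}\int_\Lambda c_\Phi$ on $[0,\tau)\times\Lambda$. Since $n_\Lambda^{-1}|\int_\Lambda c_\Phi|\le Cw_r/T$, the sum over the cells has second moment at most $C(1+r)^5w_r^2/T$.

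*Third term.* By (4), $\mathbb ER_\Lambda^2\le C(1+r)^5\sqrt T$ and $\mathrm{Var}N_\Lambda\le C(1+r)\sqrt T$. On the event $\{N_\Lambda\ge n_\Lambda/2\}$ we have $|\epsilon_\Lambda|\le2|R_\Lambda||N_\Lambda-n_\Lambda|/n_\Lambda^2$. The complement has probability at most $C(1+r)T^{-1/2}$. On it, $|\epsilon_\Lambda|\le|\hat v-V_\Lambda|$, whose mean given the times is at most $C(1+r)^2$. Hence $\mathbb E|\epsilon_\Lambda|\le C(1+r)^3T^{-1/2}$.

The interval $[r,r+1)$ thus contributes at most $C(1+r)^3w_rT^{-1/2}$. By (3), the sum over $r$ is at most $C\|\Phi\|T^{-1/2}$. ∎

Call $g$ *invisible* if $g(\xi)=\int z(t)\cos(t\xi)\,dt$ for an even $C^2$ function $z$ supported in $B$ with $z(0)=0$. Fix a compact interval $I'\subset(0,\infty)$ containing $I$ in its interior. Fix also an even smooth function $\chi$, with $0\le\chi\le1$, equal to $1$ on $I$ and supported in $I'\cup(-I')$.

**Lemma 4.1.** *Let $g$ be invisible with $|g|\le f_0/2$, and let $\theta_1\in\Theta$. Put*
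$$f_1=f_0+(1-\chi)g+\chi\,(f_{\theta_1}-f_{\theta_0}),\qquad d=\sup_{I'}|f_{\theta_1}-f_{\theta_0}-g| .$$
*Then $f_1=f_{\theta_1}$ on $I$. If $d$ is small, then for every non-anticipating scheme that avoids $B$, the laws of the data under $f_0$ and $f_1$ are within $C\sqrt T\,d$ in total variation.*

**Proof.** By Fourier inversion, adding $g$ changes the variogram by $-4\pi z(t)$. This vanishes at every difference of observation times.

Given the auxiliary variable and the earlier data, the next increment is Gaussian. Its conditional mean and variance are those of the corresponding fixed design, so they involve only the variogram at such differences. By induction, the data have the same law under $f_0$ and $f_0+g$.

Finally, $f_1-(f_0+g)$ is bounded by $d$ and supported in $I'\cup(-I')$. The data are a function of the continuous path and of the auxiliary variable, so Proposition 3.2 and Pinsker's inequality apply. ∎

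### 4.3 Estimation of the local index

Let $m_T$ be the least integer $m\ge3$ with $(m/\log m)^{2m}\ge\sqrt T$. Then $2m_T\sim n_T$, and for every $C$,
$$C^{2m_T}/(2m_T)!\le T^{-1/2}\quad\text{for large }T.\tag5$$
Take $m=m_T$ in Lemma 3.1 and define
$$\hat H=\frac{\hat L(\Phi_1)}{\hat L(\Phi_0)}-\frac12,\qquad\hat\sigma^2=\frac{\hat L(\Phi_0)}{j_m(\hat H+\frac12)} .$$
Each is projected in turn onto its side of $\Theta$, with any convention for division by zero. The estimator $\hat\theta=(\hat\sigma^2,\hat H)$ uses no knowledge of the law of the times.

**Theorem 4.1.** *Under (S1)–(S3),*
$$\inf_{\tilde H}\ \sup_{f\in\mathcal F}\ \mathbb E|\tilde H-H|=T^{-1/2}\exp\Big((\log\rho+o(1))\,\frac{\log T}{4\log\log T}\Big),$$
*and $\sup_{\mathcal F}\mathbb E|\hat\theta-\theta|$ is of the same form. The lower bound holds already on $\mathcal F_s\cap\mathcal F_*$, and for every non-anticipating scheme with minimal spacing $a$.*

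**Proof.** *Upper bound.* Lemma 3.1, (5) and Proposition 4.1 give $\mathbb E|\hat L(\Phi_k)-L(\Phi_k)|\le CT^{-1/2}$ for $k=0,1$. Let $\epsilon$ be the sum of the two absolute errors, divided by $L(\Phi_0)$. Then $\mathbb E\epsilon\le T^{-1/2}\rho^{m+o(m)}$.

If $\epsilon\log m$ is small, Lemma 3.1 gives $|\hat H-H|\le C\epsilon$ and then $|\hat\sigma^2-\sigma^2|\le C\epsilon\log m$. Otherwise $|\hat\theta-\theta|\le C\epsilon\log m$ holds because $\Theta$ is bounded. Since $m\sim n_T/2$, the upper bound follows.

*Lower bound.* We use Lemma 4.1 with $B=[-a,a]$. Fix $\eta\in(0,1)$ and $1<r<\rho$. The Bernstein ellipse of $[x_0,x_1]$ with parameter $\rho$ passes through $0$. So we may choose $I'$ so close to $I$ that the closed ellipse $\mathcal E$ of parameter $r$ of the interval $\{\xi^2:\xi\in I'\}$ lies in $\{\mathrm{Re}\,x>0\}$.

Put $\varepsilon_j=\kappa/(j\log^2(j+1))$ for $j\ge1$, put $\varepsilon_0=2\sum_{j\ge1}\varepsilon_j$, and let
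$$g_0(\xi)=\cos(\varepsilon_0\xi)\prod_{j\ge1}\mathrm{sinc}(\varepsilon_j\xi).$$
This is the Fourier transform of an even smooth function supported in $\{\varepsilon_0/2\le|t|\le3\varepsilon_0/2\}$. Choose $\kappa$ so small that $3\varepsilon_0/2\le a$ and that the entire function $g_0(\sqrt x)$ has modulus at least $1/2$ on $\mathcal E$. Using the first $N$ factors of the product,
$$\sup_\xi(1+|\xi|)^N|g_0(\xi)|\le\exp\big((1+o(1))N\log N\big),\qquad N\to\infty.\tag6$$

Now let $m=\lfloor(1-\eta)n_T/2\rfloor$, $\delta=\varepsilon T^{-1/2}r^m$ and $\theta_1=\theta_0+(0,\delta)$, where $\varepsilon$ is a small constant. The function $(f_{\theta_1}-f_{\theta_0})(\sqrt x)/g_0(\sqrt x)$ extends analytically to $\mathcal E$, where it is bounded by $C\delta$. By Bernstein's approximation theorem (Trefethen, 2013, Chapter 8), there is a real polynomial $P$ of degree at most $m$ such that $g(\xi)=P(\xi^2)g_0(\xi)$ satisfies
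$$\sup_{I'}|f_{\theta_1}-f_{\theta_0}-g|\le C\delta r^{-m}=C\varepsilon T^{-1/2}.$$
The function $g$ is invisible, because multiplication by $\xi^2$ corresponds to differentiating twice in $t$.

Since $|P(\xi^2)|\le C\delta$ on $I'$, we have $|P(\xi^2)|\le\delta C^m(1+|\xi|)^{2m}$ on $\mathbb R$. By (2) and (6), for each fixed $k$,
$$\sup_\xi(1+|\xi|)^k|g(\xi)|\le\delta\,T^{(1-\eta)/2+o(1)}=T^{-\eta/2+o(1)}.$$
The functions $\xi^kg(\xi)$ have exponential type at most $a$, so Bernstein's inequality extends this bound to derivatives. Hence $f_1-f_0\to0$ in the Schwartz space, and $f_1\in\mathcal F_s\cap\mathcal F_*$ for large $T$.

By Lemma 4.1, the two laws are within $C\varepsilon\le1/2$ in total variation. Le Cam's two-point bound gives a risk of at least $c\delta$. Let $\eta\to0$ and $r\to\rho$. ∎

**Windows outside the band.** Let $\Phi$ be any window and $P$ an even polynomial of degree at most $n$. Take $p$ and $\Psi$ from Lemma 3.2, and define
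$$\tilde L(\Phi)=\hat L(\Phi-\Psi)+\int\Psi f_{\hat\theta}\,d\xi .$$
By (F2), $L(\Phi)=L(\Phi-\Psi)+\int\Psi f_\theta$. Proposition 4.1, Lemma 3.2 and Theorem 4.1 therefore give
$$\mathbb E|\tilde L(\Phi)-L(\Phi)|\le C\sup_{B'}|c_\Phi-P|+CT^{-1/2}\|\Phi\|+C^np\Big(\frac1{(2n)!}+T^{-1/2+o(1)}\Big).\tag7$$

### 4.4 Estimation at a fixed frequency

**Theorem 4.2.** *Under (S1)–(S3),*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal F_s}\ \mathbb E|\tilde f-f(\xi_0)|\asymp T^{-s/(2s+1)}.$$
*The lower bound holds even for a continuous path. The only knowledge of the times used by the estimator is a number $b$ such that $\int_0^bu>0$.*

**Proof.** Put $h=T^{-1/(2s+1)}$, so that $(Th)^{-1/2}=h^s$. For the lower bound, add to $f_0$ a smooth even bump of height $\varepsilon h^s$ and width $h$ at $\pm\xi_0$. Proposition 3.2 bounds the divergence by $C\varepsilon^2$, and Le Cam's bound applies.

For the upper bound, put $h_0=h^{1/12}$ and fix an integer $N\ge12s$. Take $K\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,N-1$. Write $K_h(\lambda)=h^{-1}K((\lambda-\xi_0)/h)$. Since $L(K_h)=f(\xi_0)+O(h^s)$, it suffices to estimate $L(K_{h_0})$ and $L(K_h-K_{h_0})$, each with mean error $O(h^s)$.

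*Step 1: the coarse part.* Apply (7) to $\Phi=K_{h_0}$, with $n=2m_T$ and $P$ the Taylor polynomial of $c_\Phi$ of order $n$. Then $p\le C^n\|\Phi\|$, and (5) gives $\sup_{B'}|c_\Phi-P|\le T^{-1/2}\|\Phi\|$. Since $\|\Phi\|\le Ch^{-5/12}$, the mean error is at most $T^{-1/2+o(1)}h^{-5/12}=o(h^s)$.

*Step 2: a periodogram for the fine part.* Define a random measure and its conditional mean density by
$$Y=\sum_i\delta_{t_i}\sum_{l:\,0<t_l-t_i\le b}\big(X(t_l)-X(t_i)\big),\qquad \bar Y(x)=\int_0^bu(t)\big(X(x+t)-X(x)\big)dt .$$
The measure $Z=Y-\bar Y\,dx$ is centred given $X$. The process $\bar Y$ is stationary and Gaussian, with integrable spectral density $Af$, where
$$A(\lambda)=\Big|\int_0^bu(t)(e^{i\lambda t}-1)\,dt\Big|^2 .$$
The function $A$ is smooth. It is positive on $J$, because the integral has negative real part there.

Fix a real $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and put
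$$d_Y(\lambda)=(2\pi\tau)^{-1/2}\int\psi(x/\tau)\,e^{-i\lambda x}\,Y(dx).$$
Define $d_{\bar Y}$ and $d_Z$ likewise, and let $w=(K_h-K_{h_0})/A$. Then $\|w\|_1\le C$, $\|w\|_2^2+\|w'\|_1\le C/h$, and $\int wAf=L(K_h-K_{h_0})$. Steps 3 to 5 show that
$$\mathbb E\Big|\int w|d_Y|^2-\int wAf\Big|\le Ch^s,\qquad\sup_{\lambda\in\mathrm{supp}\,w}\mathbb E|d_Y(\lambda)|^4\le C.\tag8$$

*Step 3: the Gaussian term.* We have
$$\Gamma_0(\lambda,\mu):=\mathbb E\,d_{\bar Y}(\lambda)\overline{d_{\bar Y}(\mu)}=\frac\tau{2\pi}\int\hat\psi(\tau(\lambda-y))\,\overline{\hat\psi(\tau(\mu-y))}\,(Af)(y)\,dy .$$
Here $\hat\psi$ decays rapidly, and $Af$ is integrable and bounded on $J$. So for $\lambda,\mu\in\mathrm{supp}\,w$,
$$|\Gamma_0(\lambda,\mu)|\le C(1+\tau|\lambda-\mu|)^{-2},\qquad|\Gamma_0(\lambda,-\mu)|\le C\tau^{-2}.$$
Consequently $\mathrm{Var}\int w|d_{\bar Y}|^2\le C\|w\|_2^2/T\le C/(Th)$.

The bias equals $\int Af\,(k_\tau*w-w)$, where $k_\tau(y)=\tau|\hat\psi(\tau y)|^2/2\pi$. The part over $J$ is at most $C\|w'\|_1/\tau\le C/(Th)$, and the rest is $O(T^{-1})$.

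*Step 4: the cross term.* Write $\mathbb E_X$ for expectation given $X$. The total variation of $Z$ on $[j,j+1)$ is at most
$$M_j=C\sup_{j\le x\le j+1+b}|X(x)-X(j)|,$$
and the $M_j$ have uniformly bounded moments of all orders. Given $X$, this block of $Z$ depends on the points in $[j,j+1+b]$. By (S2), integrals of functions bounded by $1$ against blocks $i$ and $j$ have conditional covariance at most $Ce^{-\gamma|i-j|}M_iM_j$.

The cross term is twice the real part of
$$(2\pi\tau)^{-1/2}\int\psi(x/\tau)\,U(x)\,Z(dx),\qquad U(x)=\int w(\lambda)\overline{d_{\bar Y}(\lambda)}e^{-i\lambda x}d\lambda .$$
Its conditional second moment is at most $C\tau^{-1}\sum_{0\le j<\tau}M_j^2\sup_{[j,j+1]}|U|^2$. By Step 3, the Gaussian variables $U(x)$ and $U'(x)$ have second moments at most $C/(Th)$. Since $\sup_{[j,j+1]}|U|\le\int_j^{j+1}(|U|+|U'|)$, Cauchy–Schwarz shows that the cross term has second moment at most $C/(Th)$.

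*Step 5: the sampling term.* Write $d_Z=(2\pi\tau)^{-1/2}\sum_jD_j$, where $D_j$ is the integral over $[j,j+1)$. The first $N$ derivatives of $\lambda\mapsto\mathbb E_XD_i(\lambda)\overline{D_j(\lambda)}$, and the function itself, are bounded by $C(1+|i-j|)^Ne^{-\gamma|i-j|}M_iM_j$. This follows from Step 4 after expanding the powers of the time difference. The moment conditions on $K$ give $|\int w\phi|\le Ch_0^N\|\phi\|_{C^N(J)}$ for every smooth $\phi$. Hence
$$\mathbb E\Big|\mathbb E_X\int w|d_Z|^2\Big|\le Ch_0^N\le Ch^s .$$

Put $\Gamma(\lambda,\mu)=\mathbb E_Xd_Z(\lambda)d_Z(\mu)$. The conditional variance of $\int w|d_Z|^2$ equals
$$\iint w(\lambda)w(\mu)\Big(|\Gamma(\lambda,\mu)|^2+|\Gamma(\lambda,-\mu)|^2+\kappa_4(\lambda,\mu)\Big)d\lambda\,d\mu,\tag9$$
where $\kappa_4$ is the conditional cumulant of $d_Z(\pm\lambda),d_Z(\pm\mu)$.

Split four blocks $j_1,\dots,j_4$ at their largest gap. Their cumulant would vanish if the two groups were independent, so (S2) bounds it by $Ce^{-\gamma\max|j_k-j_l|/3}\prod_kM_{j_k}$. Summing over the blocks gives $\mathbb E\sup|\kappa_4|\le C/T$.

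Next, $\Gamma(\lambda,\cdot)$ is the Fourier transform of a measure $\zeta$ which, by Step 4, satisfies
$$|\zeta|([j,j+1))\le C\tau^{-1}M_j\sum_ie^{-\gamma|i-j|}M_i .$$
For any finite measure, $\int_{J\cup(-J)}|\hat\zeta|^2\le C\sum_j|\zeta|([j,j+1))^2$. To see this, convolve $\zeta$ with a bump whose transform does not vanish on $J\cup(-J)$, and use Plancherel's identity. Thus $\mathbb E\int_{J\cup(-J)}|\Gamma(\lambda,\mu)|^2d\mu\le C/T$.

Using $2|w(\lambda)w(\mu)|\le w(\lambda)^2+w(\mu)^2$ and symmetry, the mean of (9) is at most $C/(Th)$. The same covariance and cumulant bounds give $\mathbb E|d_Z(\lambda)|^4\le C$. This proves (8).

*Step 6: removing the unknown $A$.* Put
$$\hat A(\lambda)=\frac1{\log T}\vee\Big|\frac1\tau\sum_{0\le t_i<\tau}\ \sum_{0<t_l-t_i\le b}\big(e^{i\lambda(t_l-t_i)}-1\big)\Big|^2 .$$
The average is bounded, and by (4) its variance is at most $C/T$. So $1/\hat A(\lambda)-1/A(\lambda)$ has $L^2$ norm at most $CT^{-1/2}\log T$ for $\lambda\in J$. By (8) and Cauchy–Schwarz, replacing $A$ by $\hat A$ in $w$ costs $O(T^{-1/2}\log T)=o(h^s)$. The estimator
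$$\hat f(\xi_0)=\tilde L(K_{h_0})+\int(K_h-K_{h_0})(\lambda)\,\frac{|d_Y(\lambda)|^2}{\hat A(\lambda)}\,d\lambda$$
therefore has risk $O(h^s)$. ∎

### 4.5 The highest frequency that can be estimated

Let $G(z)=\int\log|z-t|\,e_B(t)\,dt-\log\mathrm{cap}\,B$ be the Green function of $B$ with pole at infinity. It is continuous, zero on $B_0$, and positive and harmonic elsewhere. We use three standard facts (Ransford, 1995, Chapters 4 and 5).

* A polynomial $Q$ of degree at most $n$ satisfies $|Q(z)|\le e^{nG(z)}\|Q\|_{B_0}$, where $\|Q\|_{B_0}=\sup_{B_0}|Q|$.
* Let $B'$ be a finite union of non-degenerate compact intervals, with Green function $G_{B'}$ and Fekete polynomials $\Pi_n$. Then $n^{-1}\log(|\Pi_n|/\|\Pi_n\|_{B'})\to G_{B'}$, locally uniformly off $B'$.
* As closed neighbourhoods $B'$ shrink to $B$, $G_{B'}\to G$ locally uniformly off $B$.

The next lemma shows that $\nu n$ is the exact frequency up to which polynomials of degree $n$ can follow a cosine on $B$.

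**Lemma 4.2.**

*(i) Let $0<c<\nu$. There are a bounded neighbourhood $B'$ of $B$ and $\gamma>0$ with the following property. For $0\le\lambda\le cn$ there is an even polynomial $P_\lambda$ of degree at most $n$, continuous in $\lambda$, with $\sup_{B'}|\cos\lambda t-P_\lambda(t)|\le Ce^{-\gamma n}$.*

*(ii) Let $c>\nu$. There is a smooth function $\phi\ge0$ of integral $1$, compactly supported in the interior of $B_0\cap(0,\infty)$, such that for every $k$, every $\xi\ge cn$ and every polynomial $Q$ of degree at most $n$,*
$$\Big|\int\phi(t)\,e^{i\xi t}Q(t)\,dt\Big|\le C_kn^{-k}\|Q\|_{B_0}.$$

**Proof.** Since $G$ is positive and harmonic in the upper half-plane, its Poisson representation shows that $G(x+iy)/y$ increases as $y\downarrow0$. For $x\in B_0$,
$$\frac{G(x+iy)}y=\frac12\int\log(1+r^{-2})\,e_B(x+yr)\,dr,\qquad\frac12\int\log(1+r^{-2})\,dr=\pi .$$
So the limit is $\pi e_B(x)$ in the interior of $B_0$, and $+\infty$ at its endpoints. Outside $B_0$ it is also $+\infty$, since $G(x)>0$ there.

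(i) Take $\ell$ with $B\subset(-\ell,\ell)$. The open sets $\{x:G(x+iy)>cy\}$ increase to $\mathbb R$ as $y\downarrow0$. By compactness, one of them, say for $y=y_0$, contains $[-\ell,\ell]$. Let $\mathcal C$ be the boundary of the rectangle $[-\ell,\ell]\times[-y_0,y_0]$. On $\mathcal C$, the continuous function $G(z)-c|\mathrm{Im}\,z|$ is positive, hence at least $3\gamma$ for some $\gamma>0$.

Choose a symmetric closed neighbourhood $B'$ of $B$, inside $\mathcal C$, with $G_{B'}\ge G-\gamma$ on $\mathcal C$. Interpolate $\cos\lambda t$ at the zeros of $\Pi_n$. By Hermite's formula, the error at $t\in B'$ is
$$\frac1{2\pi i}\oint_{\mathcal C}\frac{\Pi_n(t)}{\Pi_n(z)}\,\frac{\cos\lambda z}{z-t}\,dz .$$
Since $|\cos\lambda z|\le e^{cn|\mathrm{Im}\,z|}$, this is $O(e^{-\gamma n})$. Take the even part of the interpolant.

(ii) Choose $c'\in(\nu,c)$. By symmetry and continuity, there is an open interval $\mathcal U\subset B_0\cap(0,\infty)$ on which $\pi e_B<c'$. Take $\phi$ supported in $\mathcal U$. For $z=x+iy$ with $x\in\mathcal U$ and $y\ge0$, monotonicity gives $G(z)\le c'y$. Therefore
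$$|e^{i\xi z}Q(z)|\le e^{-(c-c')ny}\|Q\|_{B_0}.$$
The almost analytic extension $\tilde\phi(z)=\sum_{j\le k}\phi^{(j)}(x)(iy)^j/j!$ satisfies $|\bar\partial\tilde\phi|\le C_ky^k$. Stokes' formula on $\mathcal U\times[0,\infty)$ bounds the integral by $C_k\|Q\|_{B_0}\int_0^\infty y^ke^{-(c-c')ny}dy$. ∎

**Theorem 4.3.** *Assume (S1)–(S3), and let $\eta\in(0,1)$.*

*(i) There is an estimator $\hat f$, which uses the set $B$, such that*
$$\sup_{f\in\mathcal F_*}\ \mathbb E\sup_{\omega_1\le\xi\le(1-\eta)\nu n_T}\Big|\frac{\hat f(\xi)}{f(\xi)}-1\Big|\le\frac C{n_T}.$$

*(ii) There is $\varepsilon>0$ such that, for any frequencies $\xi_T\ge(1+\eta)\nu n_T$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F_*}\ \mathbb P\Big(\Big|\frac{\tilde f}{f(\xi_T)}-1\Big|>\frac\varepsilon3\Big)\ge\frac12 .$$
*Part (ii) holds for every non-anticipating scheme that avoids $B$.*

**Proof.** (i) Let $n=\lfloor(1-\eta/2)n_T\rfloor$. Choose $c<\nu$ with $c(1-\eta/2)>(1-\eta)\nu$, and take $B'$ and $P_\lambda$ from Lemma 4.2(i). Let $K\in C_c^\infty(-1,1)$ be non-negative with integral $1$.

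For each point $\xi\le(1-\eta)\nu n_T$ of the grid $\omega_1+n^{-1}\{0,1,2,\dots\}$, put
$$\Phi(\lambda)=nK(n(\lambda-\xi)),\qquad P=\int\Phi(\lambda)P_\lambda\,d\lambda,\qquad\hat f(\xi)=\tilde L(\Phi).$$
Extend $\hat f$ as a step function.

We have $\|\Phi\|\le Cn^6$ and $\sup_{B'}|c_\Phi-P|\le Ce^{-\gamma n}$. The polynomial $P$ is uniformly bounded on $[-a,a]$, so its coefficients are at most $C^n$ and $p\le C^nn!$. By (7) and (2),
$$\mathbb E|\hat f(\xi)-L(\Phi)|\le Ce^{-\gamma n}+CT^{-1/2}n^6+C^n\frac{n!}{(2n)!}+T^{-\eta/4+o(1)}\le Ce^{-\gamma n}.$$
There are $O(n^2)$ grid points, and $1/f\le Cn^M$ on the whole range. So these errors contribute $o(1/n)$ to the risk. By (F4), $L(\Phi)/f(\xi')=1+O(1/n)$ whenever $|\xi'-\xi|\le1/n$. This proves (i).

(ii) Write $\xi=\xi_T$. Choose $c\in(\nu,(1+\eta)\nu)$ and put $n=\lfloor\xi/c\rfloor$. Then $n\ge(1+\eta')n_T$ for some $\eta'>0$. Take $\phi$ from Lemma 4.2(ii), and put
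$$z_0(t)=\big(\phi(t)+\phi(-t)\big)\cos\xi t,\qquad W(t)=t^2\prod_{e\in\partial B_0}(t-e)^6\ \mathbf 1_{B_0}(t).$$
Let $P$ be the polynomial of degree at most $n$ such that $\int WPQ=\int z_0Q$ for every $Q$ of degree at most $n$. It is even, by symmetry. Lemma 4.2(ii) gives $\int WP^2\le C_kn^{-k}\|P\|_{B_0}$.

By Markov's inequality, $|P|\ge\|P\|_{B_0}/2$ on a subinterval of $B_0$ of length at least $1/(Cn^2)$. Hence $\int WP^2\ge n^{-C}\|P\|_{B_0}^2$. It follows that $\|P\|_{B_0}$ decays faster than any power of $n$. By Markov's inequality again, so does $\|WP\|_{C^5}$.

The function $z=z_0-WP$ is even, of class $C^5$, supported in $B$, and zero at the origin. Its moments of orders $0,\dots,n$ vanish. Define the invisible function
$$g(\lambda)=\varepsilon f_0(\xi)\int z(t)\cos(\lambda t)\,dt .$$
With $\phi_c(y)=\int\phi(t)\cos(yt)\,dt$, we have
$$\int z_0(t)\cos(\lambda t)\,dt=\phi_c(\lambda-\xi)+\phi_c(\lambda+\xi).$$
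The transform of $WP$ and its derivative are $o(1)(1+|\lambda|)^{-5}$. Since $f_0(\xi)=\xi^{-3}$, it follows that $g(\xi)=(\varepsilon+o(1))f_0(\xi)$ and
$$|g(\lambda)|+|g'(\lambda)|\le C\varepsilon\,\xi^{-3}\Big[\big(1+\big||\lambda|-\xi\big|\big)^{-3}+(1+|\lambda|)^{-3}\Big]\le C\varepsilon f_0(\lambda).$$
Thus $f_1=f_0+(1-\chi)g$ belongs to $\mathcal F_*$ for a small fixed $\varepsilon<1$, and $f_1(\xi)/f_0(\xi)\to1+\varepsilon$.

On $I'$, the vanishing moments and (2) give $|g|\le C^n/n!=o(T^{-1/2})$. By Lemma 4.1 with $\theta_1=\theta_0$, the total variation distance between the two laws tends to zero. For large $T$, no number is within relative error $\varepsilon/3$ of both $f_0(\xi)$ and $f_1(\xi)$. This proves (ii). ∎

## 5. Applications

### Poisson sampling with a dead time

Let the times form a stationary renewal process whose gaps are $a$ plus an exponential variable. The time since the last point, capped at $a$, is a Markov process satisfying Doeblin's condition. It is therefore exponentially $\varphi$-mixing, which implies (S2) (Bradley, 2005).

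The function $u$ is proportional to the renewal density, which solves $U=q+q*U$, where $q$ is the gap density. It is bounded. This equation transfers the bounded variation of $q$ to $U$ on unit intervals. Moreover $U$ is continuous and positive on $(a,\infty)$, with a positive limit at infinity (Asmussen, 2003). So (S3) holds with $B=[-a,a]$.

Here $e_B(t)=1/(\pi\sqrt{a^2-t^2})$, and the threshold of Theorem 4.3 is
$$\frac{\log T}{2a\log\log T},$$
whatever the Poisson intensity and whatever the band.

### Gaps confined to an interval

Let the times form a stationary renewal process whose gap density is supported in $[a,a']$. Suppose that this density has bounded variation and is locally bounded below on $(a,a')$. The forward recurrence time is uniformly ergodic, so the same arguments give (S1)–(S3), with
$$B=\bigcup_{0\le k\le a/(a'-a)}\pm\big[ka',(k+1)a\big].$$
Let $\ell=\max B$. Comparing the Green functions of $[-a,a]\subset B\subset[-\ell,\ell]$ gives $1/\ell\le\nu\le1/a$.

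The interval $[a,a']$ may be as short as we like, as it is for the heartbeats of a runner. The rates in Theorems 4.1 and 4.2 do not depend on its length, although for $a'=a$ the index $H$ is not even identifiable. For the band from $0.04$ to $0.15$ Hz used by cardiologists, $\rho=19/11$.

### Limits of the results

The upper bounds assume that the times are independent of $X$, as in Bardet, Bertrand and Billat (2008). For heartbeats this is an idealisation. They also require an exact power law on a known band. Finally, $n_T$ grows very slowly and the constants deteriorate as the gaps become more regular. The theorems are asymptotic statements, and we make no claim about numerical performance at the length of a real recording.
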